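# A short proof that the second order cone central path converges to the analytic center under strict complementarity

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the minimization of a convex quadratic function over a product of Lorentz cones, as it arises in the convex relaxation of frictional contact problems. Acary, Armand, Nguyen and Shpakovych proved that, under the Slater hypothesis and strict complementarity, the central path converges to the analytic center of the optimal set. We give a shorter, self-contained proof under the same assumptions. The idea is to evaluate the logarithmic barrier at the sum of the primal and dual variables. Its value at any point of the central path is at most its value at any optimal solution. Under strict complementarity, this inequality gives at once the convergence of the path and its limit. The proof uses no algebraic geometry and no separate estimates for the different classes of the optimal partition.

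## 1 Introduction

A discretized contact problem with Coulomb friction can be approached through a sequence of convex problems with second order cone constraints [2]. When the contacts are redundant, such a problem determines the velocities but need not determine the reaction forces. One then wishes to know which reaction an interior point method selects. Acary, Armand, Nguyen and Shpakovych [1, Theorem 1] answered this question: under the Slater hypothesis and strict complementarity, the central path tends to the analytic center of the optimal set.

Results of this kind go back to McLinden [10] and Megiddo [11] for the nonnegative orthant. In semidefinite optimization, the statement holds under strict complementarity [5, 8, 9] and can fail without it [7]. That setting is close to ours, since the three-dimensional Lorentz cone is isomorphic to the cone of positive semidefinite matrices of order two. For symmetric cones, Ramírez and Sossa [12] prove the convergence of central paths and, for the logarithmic barrier, place the limit in the relative interior of the optimal set. The optimal partition of a second order cone problem is studied along the central path in [13].

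The proof in [1] has four stages. The path is shown to converge by means of the curve selection lemma, as in [7]. Its limit is shown to be maximally complementary. The analytic center is characterized by a variational inequality. Finally, that inequality is obtained by a passage to the limit in each class of the optimal partition, with additional estimates for the components whose inverses blow up at the boundary of the cone.

Our objective is to replace these stages by one inequality. Let $F$ be the logarithmic barrier and $(r(\mu),u(\mu))$ the central path. We show that every optimal pair $(a,\hat u)$ satisfies

$$F(r(\mu)+u(\mu))\le F(a+\hat u)\qquad\text{for all }\mu>0.$$

Strict complementarity says precisely that the right-hand side is finite for some $a$. Every limit point of the path then minimizes the same strictly convex function, so there is only one limit point.

The starting point, inequality (8) below, is classical. It is the one used in [1], following [4]. The properties of the barrier and of the inverse that we need are also standard [3]. What we add is the passage to the sum $r+u$, which we have not found in earlier proofs.

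The article is organized as follows. Section 2 states the problem and its basic properties. Section 3 proves the inequality above and deduces the theorem. The appendices prove the standard facts of Section 2, so that no result of [1] is used.

## 2 Basic properties

Let $d\ge2$, with $d=3$ in the frictional contact model, and let

$$\mathcal L=\{x=(x_0,\bar x)\in\mathbb R\times\mathbb R^{d-1}: x_0\ge\|\bar x\|\}$$

be the Lorentz cone, which is self-dual. The data are a symmetric positive definite matrix $M\in\mathbb R^{m\times m}$, a matrix $H\in\mathbb R^{nd\times m}$, and vectors $f\in\mathbb R^m$ and $w\in\mathbb R^{nd}$. We set $W=HM^{-1}H^\top$, which is positive semidefinite, and $q=w-HM^{-1}f$. The reactions are the solutions of

$$\min_{r\in\mathcal L^n}\ g(r):=\tfrac12 r^\top Wr+q^\top r. \tag{1}$$

The optimal set $\widehat R$ is convex. It is described by the first order conditions

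$$\mathcal L^n\ni Wr+q\ \perp\ r\in\mathcal L^n. \tag{2}$$

**Assumption 1** (Slater hypothesis). *The vector $Hv+w$ belongs to $\operatorname{int}(\mathcal L^n)$ for some $v\in\mathbb R^m$.*

For $x,y\in\mathbb R^d$, we use the notation

$$x\circ y=(x^\top y,\ x_0\bar y+y_0\bar x),\qquad e=(1,0),\qquad \det x=x_0^2-\|\bar x\|^2,\qquad x^{-1}=\frac{(x_0,-\bar x)}{\det x},$$

the inverse being defined when $\det x\ne0$. On $\mathbb R^{nd}$, the product, the unit $e$ and the inverse are taken block by block. With the convention $-\log0=+\infty$, the barrier

$$F(x)=-\sum_{i=1}^n\log\det x_i$$

is a continuous function from $\mathcal L^n$ to $\mathbb R\cup\{+\infty\}$, finite exactly on $\operatorname{int}(\mathcal L^n)$. It is strictly convex there, with $\nabla F(x)=-2x^{-1}$ (see Appendix B). Since $x^\top x^{-1}=n$, the gradient inequality reads

$$F(y)\ge F(x)+2\,(n-y^\top x^{-1})\qquad\text{for all }x\in\operatorname{int}(\mathcal L^n),\ y\in\mathcal L^n. \tag{3}$$

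For $\mu>0$, the central path is defined by the system

$$Wr+q=u,\qquad r\circ u=2\mu e,\qquad r,u\in\operatorname{int}(\mathcal L^n). \tag{4}$$

For interior vectors, the second equation is equivalent to $u=2\mu r^{-1}$, and also to $r=2\mu u^{-1}$. It implies $r^\top u=2n\mu$.

The following facts are well known. A short proof is given in Appendix A.

**Proposition 1.** *Suppose that Assumption 1 holds.*

*(i) The set $\widehat R$ is nonempty, and $Wr+q$ takes the same value $\hat u$ at all $r\in\widehat R$.*

*(ii) For each $\mu>0$, system (4) has a unique solution $(r(\mu),u(\mu))$, and this solution remains bounded as $\mu\downarrow0$.*

The vector $\hat u$ is the optimal velocity of [1]. Indeed, for $r\in\widehat R$ and $v=M^{-1}(H^\top r-f)$ we have $Hv+w=\hat u$, and (2) gives the optimality conditions of the strongly convex problem $\min\{\frac12v^\top Mv+f^\top v: Hv+w\in\mathcal L^n\}$.

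## 3 Central path and analytic center

We begin with the inequality on which the proof rests. It does not require strict complementarity.

**Proposition 2.** *Under Assumption 1, for all $\mu>0$ and all $a\in\widehat R$,*

$$F(r(\mu)+u(\mu))\le F(a+\hat u). \tag{5}$$

*Proof.* Write $r=r(\mu)$, $u=u(\mu)$ and $s=r+u$. We first check that

$$r^{-1}-s^{-1}\in\mathcal L^n\qquad\text{and}\qquad u^{-1}-s^{-1}\in\mathcal L^n. \tag{6}$$

Fix $i$ and take the spectral decomposition $r_i=\lambda c+\lambda'c'$, where $c,c'\in\mathcal L$ and $\lambda,\lambda'>0$ (Appendix B). Then $u_i=2\mu r_i^{-1}=\nu c+\nu'c'$ with $\nu,\nu'>0$, so that

$$r_i^{-1}-s_i^{-1}=\Big(\frac1\lambda-\frac1{\lambda+\nu}\Big)c+\Big(\frac1{\lambda'}-\frac1{\lambda'+\nu'}\Big)c'\in\mathcal L.$$

Exchanging the roles of $r$ and $u$ gives the second inclusion.

Next, since $r^\top u=2n\mu$ and $a^\top\hat u=0$, we have

$$0\le(r-a)^\top W(r-a)=(r-a)^\top(u-\hat u)=2n\mu-a^\top u-\hat u^\top r. \tag{7}$$

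Substituting $u=2\mu r^{-1}$ and $r=2\mu u^{-1}$ in the last two terms yields

$$a^\top r^{-1}+\hat u^\top u^{-1}\le n. \tag{8}$$

The vectors $a$ and $\hat u$ lie in the self-dual cone $\mathcal L^n$. Hence (6) and (8) give

$$(a+\hat u)^\top s^{-1}\le a^\top r^{-1}+\hat u^\top u^{-1}\le n,$$

and (5) follows from (3) with $x=s$ and $y=a+\hat u$. □

**Assumption 2** (Strict complementarity). *Some $a\in\widehat R$ satisfies $a+\hat u\in\operatorname{int}(\mathcal L^n)$.*

We now recall the analytic center as defined in [1]. Let

$$\mathsf B=\{i:\ r_i\in\operatorname{int}(\mathcal L)\text{ for some }r\in\widehat R\},\qquad \mathsf N=\{i:\ \hat u_i\in\operatorname{int}(\mathcal L)\},$$

$$\mathsf R=\{i:\ \hat u_i\in\operatorname{bd}(\mathcal L)\setminus\{0\}\text{ and }r_i\in\operatorname{bd}(\mathcal L)\setminus\{0\}\text{ for some }r\in\widehat R\}.$$

The analytic center of $\widehat R$ is the solution of

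$$\min_{r\in\operatorname{ri}(\widehat R)}\ \psi(r):=-\sum_{i\in\mathsf B}\log\det r_i-\sum_{i\in\mathsf R}\log r_{i,0}. \tag{9}$$

This covers the case where $\widehat R$ is a single point. The existence and uniqueness of the solution will be part of the theorem. The next proposition, which does not involve the central path, expresses $\psi$ in terms of $F$.

**Proposition 3.** *Under Assumptions 1–2, there is a real constant $\kappa$ such that $F(r+\hat u)=\psi(r)+\kappa$ for all $r\in\widehat R$. Every $r\in\widehat R$ at which this value is finite belongs to $\operatorname{ri}(\widehat R)$.*

*Proof.* Let $C_i=\{x\in\mathcal L: x^\top\hat u_i=0\}$, $C=\prod_iC_i$ and $A=\{r: Wr+q=\hat u\}$. By (2) and Proposition 1(i), $\widehat R=A\cap C$. The Cauchy–Schwarz inequality determines $C_i$, and direct substitution gives the third column of the following table.

| $\hat u_i$ | $C_i$ | $\det(x+\hat u_i)$ for $x\in C_i$ | class of $i$ |
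|---|---|---|---|
| $0$ | $\mathcal L$ | $\det x$ | $\mathsf B$ |
| in $\operatorname{int}(\mathcal L)$ | $\{0\}$ | $\det\hat u_i$ | $\mathsf N$ |
| $\beta(1,h)$ with $\beta>0$, $\lVert h\rVert=1$ | $\{x_0(1,-h):x_0\ge0\}$ | $4\beta x_0$ | $\mathsf R$ |

In each row, the determinant is positive exactly when $x\in\operatorname{ri}(C_i)$. In particular, the point $a$ of Assumption 2 has $a_i\in\operatorname{ri}(C_i)$ for all $i$, which gives the last column. Taking logarithms and summing over $i$ proves the identity.

If $r\in\widehat R$ and $F(r+\hat u)$ is finite, then $r\in A\cap\operatorname{ri}(C)$. Since $A$ is affine, this set is contained in $\operatorname{ri}(A\cap C)$. □

We can now prove the theorem of [1].

**Theorem 1.** *Under Assumptions 1–2, problem (9) has a unique solution $\hat r$, the analytic center of $\widehat R$, and $(r(\mu),u(\mu))\to(\hat r,\hat u)$ as $\mu\downarrow0$.*

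*Proof.* Let $(\hat r,u^*)$ be a limit point of the central path as $\mu\downarrow0$. There is one by Proposition 1(ii). Passing to the limit in (4) shows that $\hat r$ satisfies (2), so $\hat r\in\widehat R$ and $u^*=\hat u$. Passing to the limit in (5) shows that $\hat r$ minimizes $F(\cdot+\hat u)$ over $\widehat R$.

The minimum is finite by Assumption 2, so the minimizer is unique by the strict convexity of $F$. The bounded path thus has a single limit point, and it converges. By Proposition 3, $\hat r$ is the unique minimizer of $\psi$ over $\widehat R$ and lies in $\operatorname{ri}(\widehat R)$. It is therefore the unique solution of (9). □

## 4 Conclusion

Under the Slater hypothesis and strict complementarity, the reaction selected by the central path is the one that maximizes $\prod_i\det(r_i+\hat u_i)$ over the optimal set. The sum $r(\mu)+u(\mu)$ has a limit in the interior of the cone even when both terms approach its boundary, which is why no boundary estimate is needed. The optimal partition serves only to recover formula (9).

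Without strict complementarity, the right-hand side of (5) is always infinite and the argument gives no information. The convergence of the path to a maximally complementary solution in that case [1, Proposition 3] is a separate result, which we neither use nor reprove.

## A Proof of Proposition 1

Let $u^\circ=Hv+w$ be the interior point of Assumption 1. There is $\varepsilon>0$ such that $r^\top u^\circ\ge\varepsilon\|r\|$ for all $r\in\mathcal L^n$. With $y=v+M^{-1}f$ we have $q=u^\circ-Hy$. Completing the square gives, for all $r\in\mathcal L^n$,

$$g(r)=r^\top u^\circ+\tfrac12\|M^{-1/2}H^\top r-M^{1/2}y\|^2-\gamma\ \ge\ \varepsilon\|r\|-\gamma,\qquad\text{where }\gamma=\tfrac12y^\top My. \tag{10}$$

(i) By (10), $g$ attains its minimum on $\mathcal L^n$. Let $r,r'\in\widehat R$, and set $u=Wr+q$ and $u'=Wr'+q$. By (2),

$$(r-r')^\top W(r-r')=-r^\top u'-r'^\top u\le0.$$

Since $W$ is positive semidefinite, $W(r-r')=0$, that is, $u=u'$.

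(ii) For $r\ne0$ in $\mathcal L^n$ we have $F(r)\ge-2n\log\|r\|$. By (10), the function $g+\mu F$ thus has compact sublevel sets in $\mathcal L^n$. It is infinite on the boundary and strictly convex in the interior. It therefore has exactly one stationary point in the interior, namely its minimizer. The stationarity condition $Wr+q=2\mu r^{-1}$ is system (4). Finally, (10) gives

$$\varepsilon\|r(\mu)\|-\gamma\le g(r(\mu))\le r(\mu)^\top(Wr(\mu)+q)=2n\mu,$$

which bounds $r(\mu)$, and hence $u(\mu)$, as $\mu\downarrow0$. □

## B Euclidean Jordan algebra

We verify here the classical facts used above (see [3, 6]). It suffices to consider one block $x\in\operatorname{int}(\mathcal L)$.

*Spectral decomposition.* Choose a unit vector $h$ with $\bar x=\|\bar x\|h$, and set $c=\frac12(1,h)$ and $c'=\frac12(1,-h)$. Then $c,c'\in\mathcal L$ and $x=\lambda c+\lambda'c'$, where $\lambda=x_0+\|\bar x\|$ and $\lambda'=x_0-\|\bar x\|$ are positive. For any $\alpha,\alpha'>0$, the vector $\alpha c+\alpha'c'$ is interior to $\mathcal L$, and the definitions give

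$$\det(\alpha c+\alpha'c')=\alpha\alpha',\qquad(\alpha c+\alpha'c')^{-1}=\frac{c}{\alpha}+\frac{c'}{\alpha'}.$$

*Centrality equation.* The linear map $y\mapsto x\circ y$ is invertible, since its eigenvalues lie in $\{\lambda,\lambda',x_0\}$. As $x\circ x^{-1}=e$, the equation $x\circ y=2\mu e$ is equivalent to $y=2\mu x^{-1}$.

*Barrier.* Differentiation gives $\nabla\log\det x=2x^{-1}$. For $z\ne0$, the polynomial $p(t)=\det(x+tz)$ has degree at most two and $p(0)>0$. It has a real root, because $\mathcal L$ contains no line. Hence $p$ is nonconstant and its roots $t_j$ are all real and nonzero. It follows that $(-\log p)''(0)=\sum_jt_j^{-2}>0$, so $-\log\det$ is strictly convex on $\operatorname{int}(\mathcal L)$.
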